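# Parameter Agreement and Hidden Oscillations in Distributed Inertial Proximal Neurodynamics for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed inertial proximal neurodynamic approach (DIProx-NA) of Zhao et al. for $L_1$-norm minimization, each agent selects a consensus gain $\alpha_i$, a penalty $\beta_i$, a damping $\gamma_i$, and a gain $\theta_i$. This article asks what the agents must agree on. Attach to agent $i$ the window $(1/\gamma_i,\ \beta_i\gamma_i/\theta_i-1/\gamma_i)$. On a strongly connected weight-balanced digraph, all trajectories converge exponentially if the $\alpha_i$ are equal, the windows share a point, and each agent's link weights and measurement matrix obey a size bound independent of the graph. Apart from one borderline equality, both agreements are necessary for a guarantee over all networks, however small the weights and data are. The size bound cannot be dropped. We construct two arbitrarily overdamped agents, whose parameters differ only in clock speed, that satisfy both agreements and yet admit a periodic trajectory. Every linear piece of this system is stable, and equalizing the clocks restores global convergence.**

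***Index Terms*—Distributed inertial neurodynamic approach, exponential convergence, hidden oscillation, sparse recovery, uncoordinated parameters.**

## I. Introduction

Sparse recovery seeks a vector with few nonzero entries that explains a short list of linear measurements. Its standard convex model is basis pursuit [2]:

$$\min_{\mathrm x\in\mathbb R^n}\|\mathrm x\|_1,\quad\text{s.t. }\mathrm{Ax}=b.\tag{1}$$

When the rows of $\mathrm A$ are spread over a network, (1) can be solved by coupled differential equations. Zhao et al. [3] did this on undirected graphs, and Li et al. [4] recently used gradient tracking for nonnegative sparse problems. Direction matters: Gharesifard and Cortés [5] showed that a saddle-point flow for undirected graphs can fail on a weight-balanced digraph. Zhao, He, Zhou, Yu, and Huang [1] proposed DIProx-NA for such digraphs. It is a second-order proximal flow in which every agent has four parameters of its own.

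Existing theory does not say how freely these parameters can be chosen. Li et al. [6] and Guo et al. [7] allow uncoordinated step sizes, but their iterations have no inertia. Attouch and Maingé [8] and Boţ and Csetnek [9] treat inertial flows with a cocoercive nonpotential part, and the operator of DIProx-NA is not cocoercive. Zeng et al. [10] and Boţ and Nguyen [11] put velocity extrapolation into the primal-dual coupling, which DIProx-NA lacks.

The condition offered in [1] is $\min_i\gamma_i^2>2\max_i\theta_i^2/\min_i\theta_i$, together with a norm bound on the data and the Laplacian. However, [1, Lemma 8] applies the Baillon–Haddad theorem to an operator that is not a gradient. Example 1 below shows that this condition does not ensure convergence.

We therefore ask: *which agents, each reliable among copies of itself, can safely be connected to one another?* The contributions are as follows.

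1) Two shared numbers suffice on weight-balanced digraphs: a consensus gain, and a time constant lying in every agent's window. Under an agentwise size bound on weights and data, they give exponential convergence from every initial state (Theorem 1). Neither uniqueness of the solution nor $\gamma_i^2>2\theta_i$ is needed. On unbalanced digraphs, the same holds if the consensus gains form a left null vector of the Laplacian.
2) Both agreements are necessary for a guarantee over all networks, up to a borderline equality (Theorem 2 and Corollary 1). Checking the windows only between neighbors is insufficient.
3) On undirected graphs with common $\alpha,\gamma,\theta$, the size bound can be replaced by $\gamma^2>2\theta$ and explicit lower bounds on $\alpha$ and $\beta_i$ (Theorem 3).
4) Unequal clock speeds destroy this last result, in a way that no linear piece of the system reveals (Theorem 4).

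The Lyapunov functions below are time-domain forms of Popov's multiplier method [12], and one of their terms is modeled on the forward-backward envelope [13]. Certifying unlike agents through a shared multiplier is an idea from scalable control; see Pates and Mallada [14]. Oscillations that coexist with stable linearizations go back to Fitts [15], and Leonov and Kuznetsov [16] survey their construction by harmonic balance. In optimization, cycles are known for the discrete heavy-ball method [17], [18]. To our knowledge, neither the window criterion nor a periodic orbit caused by unequal clocks has been obtained for an inertial proximal flow.

Section II collects preliminaries, and Section III derives an error system. Section IV proves the main results. Section V gives examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $|x|_M^2=\langle Mx,x\rangle$, $e_j$ is a coordinate vector, and $D=d/dt$. The function $\operatorname{sat}$ is the projection onto $[-1,1]$. A linear system is *semistable* if its eigenvalues have negative real parts, except possibly for a semisimple eigenvalue at zero.

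## II. Preliminaries

### A. Proximal Operator

Let $f$ be convex and lower semicontinuous, with $f\ge0=f(0)$. Put $y=\operatorname{prox}_f(w)$, $g=w-y$, and $\operatorname{env}_f(w)=f(y)+|g|^2/2$. Then $y$ and $g$ are 1-Lipschitz in $w$, and [19]

$$\nabla\operatorname{env}_f(w)=g,\qquad 0\le\operatorname{env}_f(w)\le\tfrac12|w|^2,\qquad\langle y,g\rangle\ge f(y)\ge0.\tag{2}$$

The conjugate satisfies $0\le f^*(g)=\frac12|w|^2-\frac12|y|^2-\operatorname{env}_f(w)$. Hence $\frac d{dt}f^*(g)=\langle y,\dot g\rangle$ almost everywhere along a $C^1$ curve $w(t)$.

### B. Algebraic Graph Theory

Consider a strongly connected digraph with $p\ge2$ agents and weights $a_{ij}\ge0$. Its degrees are $d_i^{\rm in}=\sum_ja_{ij}$ and $d_i^{\rm out}=\sum_ja_{ji}$. Its Laplacian is $L_p=\operatorname{diag}(d_i^{\rm in})-(a_{ij})$, and $L=L_p\otimes I_n$. The kernel of $L_p$ is spanned by $\mathbf 1$.

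For a positive vector $\alpha$, the condition $L_p^T\alpha=0$ says that the weights $\alpha_ia_{ij}$ are balanced. On a weight-balanced digraph, it says that all $\alpha_i$ are equal. Under this condition, the Cauchy–Schwarz inequality gives

$$\sum_i\alpha_i\langle(Lx)_i,x_i\rangle=\frac12\sum_{i,j}\alpha_ia_{ij}|x_i-x_j|^2\ge\sum_i\frac{\alpha_i}{2d_i^{\rm in}}|(Lx)_i|^2.\tag{3}$$

### C. Auxiliary Lemmas of Convergence

Let $H$ be a continuous piecewise affine map on a Euclidean space, with finitely many pieces and a nonempty zero set $\mathcal Z$. For positive diagonal matrices $\Gamma,\Theta$, consider

$$\ddot z+\Gamma\dot z+\Theta H(z)=0.\tag{4}$$

*Lemma 1 [20]:* On each bounded set, there is a constant $K$ such that $\operatorname{dist}(z,\mathcal Z)\le K|H(z)|$.

*Lemma 2:* Suppose there are $c,C>0$ such that each $z^*\in\mathcal Z$ admits a locally Lipschitz function $V(z,\dot z)$ with

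$$c(|z-z^*|^2+|\dot z|^2)\le V\le C(|z-z^*|^2+|\dot z|^2),\qquad\dot V\le-c(|\dot z|^2+|\ddot z|^2)\tag{5}$$

almost everywhere along (4). Then every trajectory converges exponentially to a point of $\mathcal Z$.

*Proof:* The trajectory is bounded. Put $\varphi=\operatorname{dist}(z,\mathcal Z)^2+|\dot z|^2$. Lemma 1 and (4) give $\varphi\le K'(|\dot z|^2+|\ddot z|^2)$. Apply (5) with $z^*$ nearest to $z(s)$. This gives

$$\varphi(t)\le C'\varphi(s)\quad(t\ge s),\qquad I(s):=\int_s^\infty\varphi\le C'\varphi(s)=-C'\dot I(s).$$

Thus $I$ decays exponentially, and so does $\varphi(t+1)\le C'I(t)$. Integrating $\dot z$ finishes the proof. ■

The rate in Lemma 2 may depend on the system and on a bound for the initial state.

## III. Problem Transformation

Assume that $\mathrm{Ax}=b$ is consistent. Agent $i$ holds a block of rows $(A_i,b_i)$, possibly empty. With $A=\operatorname{bldiag}\{A_i\}$, problem (1) is equivalent to

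$$\min_{x\in\mathbb R^{pn}}\|x\|_1,\quad\text{s.t. }Ax=b,\ Lx=0.$$

For positive parameters, put $\mathcal P_i=(D^2+\gamma_iD)/\theta_i$. Then DIProx-NA [1, eq. (17)] reads

$$\begin{cases}x_i+\mathcal P_ix_i=\operatorname{prox}_{\|\cdot\|_1}\!\big(x_i-\alpha_i(Lx)_i-\beta_iA_i^T(A_ix_i-b_i)-A_i^T\lambda_i-(L^T\mu)_i\big),\\ \mathcal P_i\lambda_i=A_ix_i-b_i,\qquad\mathcal P_i\mu_i=(Lx)_i.\end{cases}\tag{6}$$

This has the form (4) with $z=(x,\lambda,\mu)$ and a globally Lipschitz $H$. Its equilibria are the Karush–Kuhn–Tucker points, which exist by linear programming duality.

Fix an equilibrium $z^*$, and put

$$g^*=-A^T\lambda^*-L^T\mu^*,\qquad f_i(y)=\|x_i^*+y\|_1-\|x_i^*\|_1-\langle g_i^*,y\rangle\ge0.$$

Translate $z^*$ to the origin, keeping the same letters. With $\nu_i=(\lambda_i,\mu_i)$, system (6) becomes

$$\begin{aligned}&r_i:=\mathcal P_ix_i=-F_i-g_i,\qquad y_i:=x_i+r_i=\operatorname{prox}_{f_i}(x_i-F_i),\\&\mathcal P_i\nu_i=u_i:=(A_ix_i,(Lx)_i),\\&F_i:=\alpha_i(Lx)_i+\beta_iA_i^TA_ix_i+A_i^T\lambda_i+(L^T\mu)_i,\end{aligned}\tag{7}$$

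where $g_i=x_i-F_i-y_i$. Write $v=\dot x$ and $q=\dot\nu$.

*Definition 1:* The *lag* of agent $i$ is $1/\gamma_i$, and its *lead* is

$$T_i=\frac{\beta_i\gamma_i}{\theta_i}-\frac1{\gamma_i}.$$

Its *window* is the open interval $(1/\gamma_i,T_i)$, which may be empty.

Fix $\tau>0$. For each agent, with the index omitted, define

$$\xi=x+\tau v,\qquad\kappa=\gamma/\theta-\tau,\qquad E=\operatorname{env}_f(x-F)-\tfrac12|F|^2,$$

and

$$\begin{aligned}U&=\tfrac1{2\theta}\big(\gamma|x|^2+2\langle x,v\rangle+\tau|v|^2\big),\\W&=\tfrac1{2\theta}\big(\gamma|\nu|^2+2\langle\nu,q\rangle+(2\beta\gamma/\theta-\tau)|q|^2\big)+\tau\langle u,\nu\rangle,\\J&=\tfrac\gamma{2\theta^2}|v|^2+\tfrac1\theta\langle v,F\rangle-\kappa E.\end{aligned}$$

*Lemma 3:* Along (7), each agent satisfies

$$\langle\xi,r\rangle=\dot U+\tfrac{\gamma\tau-1}\theta|v|^2,\tag{8}$$

$$\langle u+\tau\dot u,\nu\rangle=\dot W+\tfrac{\gamma(T-\tau)}\theta|q|^2+\tfrac\beta{\theta^2}|\dot q|^2-\beta|u|^2,\tag{9}$$

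$$\langle\xi,g\rangle=\dot J+\langle y,g\rangle+\tfrac1{\theta^2}|\dot v|^2+\langle\kappa r-v/\theta,\dot F\rangle.\tag{10}$$

Moreover,

$$\langle\xi,F\rangle=\sum_i\Big[\alpha_i\langle(Lx)_i,\xi_i\rangle+\beta_i|A_ix_i|^2+\tfrac{\tau\beta_i}2\tfrac d{dt}|A_ix_i|^2+\langle u_i+\tau\dot u_i,\nu_i\rangle\Big].\tag{11}$$

*Proof:* Substituting $\theta r=\dot v+\gamma v$ and $\theta u=\dot q+\gamma q$ gives (8) and (9).

By (2), $\dot E=\langle g,v\rangle+\langle r,\dot F\rangle$. Since $\xi=y-\kappa v-\dot v/\theta$ and $g=-r-F$,

$$\langle\xi,g\rangle=\langle y,g\rangle-\kappa\big(\dot E-\langle r,\dot F\rangle\big)+\tfrac1\theta\langle\dot v,r+F\rangle.$$

Expanding the last term gives (10).

Finally, (11) follows from $L\xi=Lx+\tau Lv$. This step requires the same $\tau$ for all agents. ■

## IV. Convergence and Oscillation of DIProx-NA With Unequal Parameters

Measure the size of agent $i$'s data and links by

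$$\delta_i=\max\{\|A_i\|,d_i^{\rm in},d_i^{\rm out}\}.$$

*Theorem 1:* Suppose that $L_p^T\alpha=0$ and that all windows contain a common number $\tau$. There are thresholds $\delta_i^*>0$, each depending only on $(\alpha_i,\beta_i,\gamma_i,\theta_i,\tau)$, with the following property. If $\delta_i\le\delta_i^*$ for all $i$, then every trajectory of (6) converges exponentially to an equilibrium. In particular, all $x_i(t)$ converge to the same solution of (1).

*Proof:* Call a positive constant *local* if it depends only on the five numbers above. Set

$$V=\sum_i\Big(U_i+W_i+J_i+\tfrac{\tau\beta_i}2|A_ix_i|^2\Big).$$

*Step 1: Lower bound.* Since $\gamma\tau>1$, the form $U$ is positive definite. Since $\beta\gamma/\theta>\tau$,

$$W-\tau\langle u,\nu\rangle\ge\tfrac1{2\theta}\big(\gamma|\nu|^2+2\langle\nu,q\rangle+\tau|q|^2\big),\tag{12}$$

which is also positive definite. By (2), with $\kappa_+=\max\{\kappa,0\}$,

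$$-\kappa E\ge-\tfrac{\kappa_+}2|x|^2-|\kappa|\big(|x||F|+\tfrac12|F|^2\big).$$

The form $U+\frac\gamma{2\theta^2}|v|^2-\frac{\kappa_+}2|x|^2$ is positive definite. This is clear for $\kappa\le0$. For $\kappa>0$, it is at least

$$\tfrac12\big(\tau|x|^2+2\langle x,v/\theta\rangle+\gamma|v/\theta|^2\big).$$

Young's inequality now gives local constants $c_i,K_i$ with

$$V\ge\sum_i\Big[c_i(|z_i|^2+|\dot z_i|^2)-K_i(|F_i|^2+|u_i|^2)\Big].\tag{13}$$

*Step 2: Dissipation.* Insert Lemma 3 into $\langle\xi,r+g+F\rangle=0$. The terms $\beta_i|A_ix_i|^2$ cancel, leaving

$$\begin{aligned}-\dot V=\langle y,g\rangle+\sum_i\Big[&\tfrac{\gamma_i\tau-1}{\theta_i}|v_i|^2+\tfrac1{\theta_i^2}|\dot v_i|^2+\tfrac{\gamma_i(T_i-\tau)}{\theta_i}|q_i|^2+\tfrac{\beta_i}{\theta_i^2}|\dot q_i|^2\\&+\alpha_i\langle(Lx)_i,x_i+\tau v_i\rangle-\beta_i|(Lx)_i|^2+\langle\kappa_ir_i-v_i/\theta_i,\dot F_i\rangle\Big].\end{aligned}$$

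The first four coefficients are positive because $\tau$ lies in every window. Apply (3) and Young's inequality. After decreasing $c_i$ and increasing $K_i$,

$$-\dot V\ge\langle y,g\rangle+\sum_i\Big[c_i(|\dot z_i|^2+|\ddot z_i|^2)-K_i|\dot F_i|^2+\Big(\frac{\alpha_i}{2\delta_i}-K_i\Big)|(Lx)_i|^2\Big].\tag{14}$$

*Step 3: Absorbing the coupling.* If $\delta_i\le1$, there is a local $C_i$ such that

$$|F_i|+|u_i|\le C_i\Big(\delta_i|z_i|+\sum_j(a_{ij}+a_{ji})|z_j|\Big).$$

By the Cauchy–Schwarz inequality,

$$|F_i|^2+|u_i|^2\le3C_i^2\delta_i\Big(\delta_i|z_i|^2+\sum_j(a_{ij}+a_{ji})|z_j|^2\Big).$$

Choose

$$\delta_i^*=\min\Big\{1,\ \frac{c_i}6,\ \frac{\alpha_i}{2K_i},\ \frac1{3K_iC_i^2}\Big\}.$$

Summation gives

$$\sum_iK_i(|F_i|^2+|u_i|^2)\le3\sum_i\delta_i|z_i|^2\le\tfrac12\sum_ic_i|z_i|^2.$$

Since $F$ is linear in $z$, the same bound holds for $\dot F$ in terms of $\dot z$. Thus (13) and (14) give the lower bound and the dissipation in (5). The upper bound follows from (2). None of the constants depends on $z^*$, so Lemma 2 applies. ■

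*Remark 1:* The size bound does not restrict problem (1). Agent $i$ may rescale $(A_i,b_i)$, and all link weights may be multiplied by a common factor. The thresholds do not involve $p$, $n$, or a spectral gap.

*Remark 2:* Weak convergence in Hilbert space is considered in [1]. Replace $\mathbb R^n$ by $\ell^2$, let the $A_i$ be bounded operators, and assume that an equilibrium exists. The hypotheses of Theorem 1 then give convergence in norm, by an argument in the spirit of [21].

Indeed, (5) and (14) remain valid. Outside a finite set of coordinates, all entries of $g^*$ have modulus at most $1/2$. Hence $\langle y,g\rangle$ dominates half the $\ell^1$-norm of the corresponding tail of $y$. That tail is integrable in time, so the tail of $x$ is integrable and tends to zero. By (7), $z$ is then the sum of a convergent function and a bounded function with finite-dimensional range. By (5), $(z,\dot z)$ has a norm cluster point $(z^\infty,0)$ with $H(z^\infty)=0$. Applying (5) at $z^\infty$ gives convergence.

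We turn to necessity. Let $\pi$ be the probability vector proportional to $(\gamma_i/\theta_i)_i$. For each $j$, define $\rho_j$ by

$$L_p^T\operatorname{diag}(\theta_i/\gamma_i)L_p\chi^j=e_j-\pi,\qquad\rho_j=\alpha^TL_p\chi^j.$$

The solution $\chi^j$ exists and is unique up to a constant vector.

*Theorem 2:* Consider any strongly connected digraph and any positive parameters.

1) Suppose that
$$T_j<\sum_i\frac{\pi_i}{\gamma_i}+\rho_j.\tag{15}$$
Let $n=1$, give agent $j$ the equation $a\mathrm x=a$, and give the other agents none. For every sufficiently small $a>0$, the trajectory of (6) fails to converge from almost every initial state.
2) If $L_p^T\alpha=0$, all $\rho_j$ vanish. Otherwise, (15) holds for some $j$ once all link weights are multiplied by a sufficiently small factor.

*Proof:* 1) At every equilibrium, $x=\mathbf 1$ and all proximal arguments equal $2$. Where these arguments exceed $1$, system (7) is linear, with $g=0$. Put

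$$K(s)=s^2\operatorname{diag}\Big(\frac{\gamma_i+s}{\theta_i}\Big)+s\operatorname{diag}(\alpha_i)L_p+L_p^T\operatorname{diag}\Big(\frac{\theta_i}{\gamma_i+s}\Big)L_p.$$

Eliminating the multipliers shows that a small $s\ne0$ is an eigenvalue if some $x\neq0$ satisfies

$$K(s)x+a^2\Big(\beta_js+\frac{\theta_j}{\gamma_j+s}\Big)x_je_j=0.\tag{16}$$

Consider the following linear system for $(\chi,\psi)$:

$$K(s)\chi-\psi e_j=-\Big(\frac{\gamma_i+s}{\theta_i}\Big)_i,\qquad\chi_j=0.$$

It is nonsingular at $s=0$, so its solution is analytic near zero. Summing its first $p$ equations gives

$$\psi(s)=\sum_i\frac{\gamma_i+s}{\theta_i}+s\,\alpha^TL_p\chi(0)+O(s^2).$$

Also, $\chi(0)=\psi(0)\chi^j$ up to a constant vector. Therefore

$$\frac{\psi'(0)}{\psi(0)}=\sum_i\frac{\pi_i}{\gamma_i}+\rho_j.$$

For $x=\mathbf 1+s^2\chi$, we have $K(s)x=s^2\psi e_j$ and $x_j=1$. Thus (16) reduces to

$$s^2=-a^2\omega^2\big(1+\Delta s+O(s^2)\big),\qquad\omega^2=\frac{\theta_j}{\gamma_j\psi(0)},\quad\Delta=T_j-\frac{\psi'(0)}{\psi(0)}.$$

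Take a square root and apply the implicit function theorem. There is a root

$$s=\mathrm ia\omega-\tfrac12a^2\omega^2\Delta+O(a^3).$$

By (15), its real part is positive for small $a$. The states with bounded forward solutions of the linear system therefore form a proper subspace $\mathcal N$.

Suppose that a trajectory of (7) is bounded and $H(z(t))\to0$, as happens whenever $z(t)$ converges. It eventually stays in the linear region, so its state lies in $\mathcal N$ at some integer time. The flow maps are bi-Lipschitz. Hence the initial states of such trajectories form a null set.

2) The first assertion is immediate. In general, $\sum_j\pi_j\rho_j=0$, and the $\chi^j$ span $\mathbb R^p$ modulo constants. If $L_p^T\alpha\ne0$, some $\rho_j$ is therefore positive. Multiplying the weights by $c$ divides $\rho_j$ by $c$ and leaves the rest of (15) unchanged. ■

*Definition 2:* A *design* is a positive quadruple $(\alpha,\beta,\gamma,\theta)$. A finite set of designs is *compatible* if there is $\delta>0$ such that all trajectories of (6) converge whenever $\max_i\delta_i\le\delta$. This must hold for every strongly connected weight-balanced digraph, every assignment of these designs to agents, and all consistent data.

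*Corollary 1:* A finite set of designs is compatible if all have the same $\alpha$ and

$$\max\frac1\gamma<\min\Big(\frac{\beta\gamma}\theta-\frac1\gamma\Big).\tag{17}$$

It is incompatible if two values of $\alpha$ differ or the reverse strict inequality holds.

*Proof: Sufficiency:* Apply Theorem 1 with $\tau$ between the two sides of (17).

*Necessity:* If two values of $\alpha$ differ, apply Theorem 2 to two weakly linked agents. Otherwise all $\rho_j$ vanish. Give agent $j$ a design of least lead, and give all other agents a design of greatest lag. As $p\to\infty$, the sum $\sum_i\pi_i/\gamma_i$ tends to that lag, so (15) eventually holds. In both cases, the weights and $a$ can be arbitrarily small. ■

*Remark 3:* Equality in (17) is not decided here. In that case, an arbitrarily small decrease of the penalties makes the set incompatible. Away from equality, a set of designs is compatible exactly when each pair in it is.

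Next we examine the size bound. Replacing $(\gamma_i,\theta_i)$ by $(c\gamma_i,c^2\theta_i)$ makes agent $i$ run $c$ times faster. Agents with equal $\alpha_i$, $\beta_i$, and $\theta_i/\gamma_i^2$ thus differ only in clock speed. For equal clocks, the following result allows data of any size.

*Theorem 3:* Let the graph be connected and undirected, and let all agents share $\alpha,\gamma,\theta$. Suppose that

$$\gamma^2>2\theta,\qquad\alpha>2\max_id_i^{\rm in},\qquad\beta_i>1\ \text{ for all }i.$$

Then, for all consistent data, every trajectory of (6) converges exponentially to an equilibrium.

*Proof:* Write $u=Bx$ and $F=(M+B^TB)x+B^T\nu$, where

$$M=\alpha L-L^2+\operatorname{bldiag}\{(\beta_i-1)A_i^TA_i\}.$$

Since $L^2\preceq2(\max_id_i^{\rm in})L$, we have $M\succeq cB^TB$ for some $c>0$. Put $\zeta=x+v/\gamma$ and $\Lambda=\nu+q/\gamma+B\zeta$. Then

$$\dot\zeta=\tfrac\theta\gamma r,\qquad\dot\Lambda=\tfrac\theta\gamma By,\qquad g+\tfrac1\gamma\dot g+r+\tfrac1\gamma\dot r+M\zeta+B^T\Lambda=0.$$

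Pair the last equation with $y=x+r$, and use

$$\langle y,r+\dot r/\gamma\rangle=\frac d{dt}\Big[\frac\gamma{2\theta}|\zeta|^2+\frac{|y|^2-|x|^2}{2\gamma}\Big]+|r|^2-\frac2\gamma\langle v,r\rangle.$$

With $f(y)=\sum_if_i(y_i)$, define

$$V=\frac\gamma{2\theta}\big(|\zeta|^2+|\zeta|_M^2+|\Lambda|^2\big)+\frac{|y|^2-|x|^2+|x|_M^2+2f^*(g)}{2\gamma}+\frac{\gamma^2-\theta}{\gamma\theta^2}|v|^2.$$

Substituting $\theta r=\dot v+\gamma v$ gives, almost everywhere,

$$-\dot V=\langle y,g\rangle+|x|_M^2+\frac{|\dot v|^2+(\gamma^2-2\theta)|v|^2}{\theta^2}.$$

Since $|x|^2\le2|\zeta|^2+2|v|^2/\gamma^2$ and $\gamma^2>2\theta$, the function $V$ dominates a positive multiple of $|\zeta|^2+|v|^2+|\Lambda|^2$. Finally,

$$\gamma\tfrac d{dt}|q|^2+|\dot q|^2+\gamma^2|q|^2=\theta^2|Bx|^2.$$

Adding a small multiple of $|q|^2$ to $V$ therefore gives (5), and Lemma 2 applies. ■

A *linear piece* of (7) is the system obtained by replacing the proximal map with a diagonal matrix of zeros and ones. Theorem 3 fails for unequal clocks even when all linear pieces are semistable.

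*Theorem 4:* For every $\varepsilon\in(0,1/2)$, there are an undirected two-agent network, an instance of (1) in $\mathbb R^3$ with a unique solution, and parameters

$$\alpha_1=\alpha_2=\beta_1=\beta_2,\qquad\theta_i=\varepsilon\gamma_i^2,$$

with the following properties.

1) The two windows overlap.
2) Every linear piece is semistable. All trajectories starting near a certain equilibrium converge exponentially to equilibria.
3) If both agents use $(\gamma_1,\theta_1)$, or both use $(\gamma_2,\theta_2)$, every trajectory converges exponentially.
4) System (6) has a nonconstant periodic trajectory.

The idea is that the fast agent thresholds a position, whereas the slow agent thresholds an acceleration. The next lemma shows that the two resulting forces can together do positive work on two modes at once.

Let $\mathcal X$ be the space of real, locally square-integrable functions with $\phi(t+\pi)=-\phi(t)$. Equip it with the inner product $\frac1{2\pi}\int_0^{2\pi}\phi\psi$ and the associated norm $\|\cdot\|$. Its Fourier coefficients $\hat\phi(k)$ vanish for even $k$. Put

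$$h_1=\sin t,\qquad h_3=\tfrac1{36}\cos3t,\qquad h=h_1+h_3,\qquad\phi_0=-\operatorname{sign}h-\operatorname{sign}\ddot h.$$

*Lemma 4:* $\operatorname{Im}\big(\hat\phi_0(k)/\hat h(k)\big)>0$ for $k=1,3$.

*Proof:* Let $0<c\le1/4$. On $[-\pi/2,\pi/2]$, the function $\sin t+c\cos3t$ can vanish only where $|\sin t|\le1/4$, and it is strictly increasing there. Its unique zero is $-t_c\in(-\pi/6,0)$, and $t_c$ increases with $c$.

The functions $h$ and $-\ddot h$ correspond to $c=1/36$ and $c=1/4$. On this half-period, $\phi_0$ therefore equals $2$ on $(-t_{1/4},-t_{1/36})$ and vanishes almost everywhere else. Both $\dot h_1$ and $\dot h_3$ are positive on that interval. Hence

$$0<\langle\phi_0,\dot h_k\rangle=2k|\hat h(k)|^2\operatorname{Im}\big(\hat\phi_0(k)/\hat h(k)\big).\qquad■$$

*Proof of Theorem 4:* We choose constants in the order $r_0,N,\sigma,\gamma_2,R$.

*Step 1: Scaled equations.* Put $\gamma_1=\sigma$ and $\alpha_i=\beta_i=R$, and give the link the weight $1/(R\theta_1)$. Agent 2 has no rows. Agent 1 has two rows, with $R\theta_1A_1^TA_1=Q$ for a rank-two matrix $Q$ chosen below.

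Let $S(w)=w-\operatorname{sat}([w]_3)e_3$, where $[w]_3$ is the third coordinate. We first solve (7) with $S$ in place of both proximal maps. Step 5 justifies this replacement.

We seek $X_i=x_i/\theta_1\in\mathcal X^3$. The operators $\mathcal P_i^{-1}$ are bounded from $\mathcal X$ to the periodic Sobolev space $H^2$, so the multipliers can be eliminated. Their contributions to $F_2$ and $F_1$ are

$$n_2=\frac{(\mathcal P_1^{-1}+\mathcal P_2^{-1})(X_2-X_1)}{R^2\theta_1},\qquad n_1=\frac{\mathcal P_1^{-1}QX_1}R-n_2.\tag{18}$$

Put $Y=X_1-n_2$ and $\vartheta=1-\theta_1$. The remaining equations are

$$\ddot X_1+\sigma\dot X_1=-F_1-\operatorname{sat}([\theta_1X_1-F_1]_3)e_3,\qquad F_1=QX_1+X_1-X_2+n_1,\tag{19}$$

$$\theta_1(X_2+\mathcal P_2X_2)=S(Y-\vartheta X_2).\tag{20}$$

*Step 2: Two resonances.* By Lemma 4, there is $r_0\in(0,1]$ such that the numbers $\zeta_k=\hat\phi(k)/\hat h(k)$, $k=1,3$, have imaginary parts bounded below by a positive constant whenever $\|\phi-\phi_0\|\le r_0$.

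Choose $N\ge10$ so large that

$$\|\operatorname{sat}(Nh+\psi_1)+\operatorname{sat}(N\ddot h+\psi_2)+\phi_0\|\le r_0\quad\text{whenever }\|\psi_1\|,\|\psi_2\|\le4.\tag{21}$$

This is possible by Chebyshev's inequality, since $h$ and $\ddot h$ have finitely many zeros per period.

For $\|\phi-\phi_0\|\le r_0$, small $\sigma$, and $k=1,3$, define

$$m_k=\frac{Nk\sigma}{\operatorname{Im}\zeta_k},\qquad\Omega_k^2=k^2+k\sigma\frac{\operatorname{Re}\zeta_k}{\operatorname{Im}\zeta_k}.$$

Put $m_0=1-m_1-m_3$. Choose an orthonormal basis $o_0,o_1,o_3$, continuous in $\phi$, with $[o_k]_3=\sqrt{m_k}$. Set

$$Q=Q(\phi)=\Omega_1^2o_1o_1^T+\Omega_3^2o_3o_3^T.$$

These choices give $m_k\zeta_k=N(\Omega_k^2-k^2+\mathrm ik\sigma)$. All other odd harmonics are uniformly away from resonance, so

$$m_k(D^2+\sigma D+\Omega_k^2)^{-1}\phi=Nh_k+O(N\sigma)\quad\text{in }\mathcal X.$$

Also, $\|m_0(D^2+\sigma D)^{-1}\phi\|\le\|\phi\|\le3$.

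For $\eta\in\mathcal X^3$ with $\|\eta\|\le\sigma^2$, put

$$X_1=(D^2+\sigma D+Q)^{-1}(\phi e_3+\eta).\tag{22}$$

The inverse has norm at most $1/\sigma$. Expanding in the basis $o_k$ gives, uniformly in $\phi$ and $\eta$,

$$\|[X_1]_3-Nh\|\le3+O(N\sigma),\qquad\|[QX_1]_3+N\ddot h\|=O(N\sigma).$$

Fix $\sigma<1/2$ so small that

$$\|[X_1]_3-Nh\|\le\tfrac72,\qquad\|[\theta_1X_1-QX_1]_3-N\ddot h\|\le1.\tag{23}$$

Let $C_\sigma$ be a uniform bound for $\|X_1\|_{H^1}$.

*Step 3: The fast agent.* We claim that, for large $\gamma_2$, every solution $X_2\in\mathcal X^3$ of (20) with $\|Y\|_{H^1}\le C_\sigma+1$ satisfies

$$\|X_2-S(Y)\|\le\sigma^2/2.\tag{24}$$

Below, $C$ is independent of $\gamma_2\ge1$ and $R$. Put $w=Y-\vartheta X_2$. Since $S$ is a gradient, $\langle S(w),\dot w\rangle=0$. Pairing (20) with $\vartheta\dot X_2=\dot Y-\dot w$ gives

$$\frac{\theta_1\vartheta}{\varepsilon\gamma_2}\|\dot X_2\|^2=\langle S(w),\dot Y\rangle,\qquad\text{so}\qquad\|\dot X_2\|^2\le C\gamma_2(1+\|X_2\|).$$

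The function $X^0=S(Y)$ satisfies $\theta_1X^0=S(Y-\vartheta X^0)$ and $\|X^0\|_{H^1}\le\|Y\|_{H^1}$. Monotonicity of $S$ therefore yields

$$\begin{aligned}\|X_2-X^0\|^2&\le-\langle\mathcal P_2X_2,X_2-X^0\rangle\\&=\frac{\langle\dot X_2,\dot X_2-\dot X^0\rangle}{\varepsilon\gamma_2^2}+\frac{\langle\dot X_2,X^0\rangle}{\varepsilon\gamma_2}\le C\gamma_2^{-1/2}(1+\|X_2\|).\end{aligned}$$

Thus $\|X_2-X^0\|\le C\gamma_2^{-1/4}$. Fix $\gamma_2$ so that (24) holds.

*Step 4: An exact periodic solution.* Let $\mathcal K=(1+\theta_1\mathcal P_2)^{-1}$. Let $\mathcal B$ be the closed, bounded, convex set of triples $(\phi,\eta,X_2)\in\mathcal X\times\mathcal X^3\times\mathcal X^3$ with

$$\|\phi-\phi_0\|\le r_0,\qquad\|\eta\|\le\sigma^2,\qquad\|X_2\|\le\|\mathcal K\|(C_\sigma+2).$$

On $\mathcal B$, define $X_1,n_1,n_2,Y$ by (22) and (18). Take $R$ so large that $\|n_i\|_{H^1}\le\sigma^2/4$ throughout $\mathcal B$. Let $\Pi$ be the radial projection onto the ball of radius $\sigma^2$ in $\mathcal X^3$. Define a map by

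$$\begin{aligned}X_2'&=\mathcal K\big(Y-\operatorname{sat}([Y-\vartheta X_2]_3)e_3\big),\\\eta'&=\Pi\big(X_2'-S(Y)-n_1-n_2\big),\\\phi'&=-\operatorname{sat}([Y]_3)-\operatorname{sat}\big([\theta_1X_1-QX_1+\eta']_3-\operatorname{sat}([Y]_3)\big).\end{aligned}$$

By (21) and (23), this map sends $\mathcal B$ into itself. It is continuous, and its image is bounded in $H^1$, hence precompact. Schauder's theorem gives a fixed point.

At the fixed point, the first line is (20). By (24), the argument of $\Pi$ has norm at most $\sigma^2$, so $\Pi$ leaves it unchanged. Consequently,

$$F_1=QX_1+\operatorname{sat}([Y]_3)e_3-\eta.$$

The third line and (22) now give (19). All right-hand sides are continuous, so the solution is classical. It is nonzero by (23), and therefore nonconstant because it is antiperiodic.

*Step 5: The recovery instance.* Rotations of the first two coordinates commute with $S$. Rotate the solution and $Q$ so that $o_0\perp(1,1,0)$. Give $A_1$ the rows $\Omega_ko_k^T/\sqrt{R\theta_1}$, $k=1,3$, and set

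$$\mathrm x^o=(c,c,0),\qquad b=A_1\mathrm x^o,\qquad c>0.$$

The subgradient $(1,1,0)$ at $\mathrm x^o$ lies in the row space of $A_1$. Moreover,

$$\|\mathrm x^o+so_0\|_1\ge\|\mathrm x^o\|_1+|s|\sqrt{m_0}\qquad(s\in\mathbb R),$$

so $\mathrm x^o$ is the unique solution.

Choose multipliers with $A_1^T\lambda^*=-2(1,1,0)$ and $(L^T\mu^*)_1=(1,1,0)$. They give an equilibrium with $g_1^*=g_2^*=(1,1,0)$. At this equilibrium, $\operatorname{prox}_{f_i}(w)=S(w)$ whenever the first two entries of $w$ exceed $-c$. Taking $c$ large makes our periodic solution a trajectory of (7). This proves 4).

*Step 6: The remaining properties.* Put $\tau=2/\sigma$. We also require $R$ to be large enough that:

- $R>1$ and $\|L\|\le1$;
- $T_1,T_2>\tau$;
- for both agents, the right side of (12) minus $\tau|\nu|^2/(2R)$ is positive definite.

These requirements do not involve the data, so they can be imposed in Step 4. Property 1) follows, and Theorem 3 gives 3).

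In any linear piece, the coordinates with zero proximal slope obey the exponentially stable equation $x+\mathcal P_ix=0$. Consider the invariant subspace on which these coordinates and their velocities vanish. There $\langle\xi,g\rangle=0$. Put

$$V_0=\sum_i(U_i+W_i)+\tfrac{\tau R}2\big(|Ax|^2+\langle Lx,x\rangle\big).$$

Since $L^2\preceq L$, the last term is at least $\tau R|u|^2/2$. Thus $V_0$ is positive definite by (12) and the choice of $R$. Equations (8), (9), and (11) give $\dot V_0\le-c'|\dot z|^2$ for some $c'>0$. Solutions on this subspace are therefore bounded, and no nonzero imaginary eigenvalue occurs. Hence the whole piece is semistable.

The equilibrium of Step 5 lies in the interior of one linear region. Trajectories starting close to it remain in that region and converge exponentially. This proves 2). ■

*Remark 4:* The periodic orbit is *hidden* in the sense that no linear piece has an unstable mode. We do not claim that it is attracting. By Theorem 1, it disappears when the link and the measurement rows are scaled down sufficiently.

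## V. Worked Examples

The following examples are consequences of the theorems and involve no simulation. All designs have $\alpha=1$, and all graphs are strongly connected and weight-balanced.

| Design | $\beta$ | $\gamma$ | $\theta$ | Window |
|---|---|---|---|---|
| I | 0.03 | 10 | 1 | $(0.1,\ 0.2)$ |
| II | 1 | 2 | 1 | $(0.5,\ 1.5)$ |
| III | 0.1 | 10 | 1 | $(0.1,\ 0.9)$ |
| IV | 300 | 1 | 100 | $(1,\ 2)$ |

*Example 1 (Two Reliable Designs That Cannot Be Mixed):* Designs I and II are each compatible on their own. Connect one agent of design I to $k\ge2$ agents of design II. Then

$$\sum_i\frac{\pi_i}{\gamma_i}=\frac{1+k}{10+2k}>0.2.$$

By Theorem 2, a sufficiently weak measurement at the first agent prevents convergence from almost every initial state, whatever the topology. These parameters satisfy [1, eq. (41)]. Small weights and data also satisfy the norm bound of [1, Lemma 8]. Thus the convergence asserted in [1, Theorems 3 and 4] does not hold under those conditions.

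*Example 2 (Agreement Between Neighbors Is Insufficient):* Take an undirected path with designs I, III, II, II, II, II. Every two adjacent agents have overlapping windows. Nevertheless, $\sum_i\pi_i/\gamma_i=6/28>0.2$, so Theorem 2 applies to the first agent.

*Example 3 (Light Damping Is Admissible):* Design IV has $\gamma^2=\theta/100$, far outside the range considered in [1]. Its window meets that of design II. Every mixture of these two designs therefore converges exponentially under one size bound, independent of the number of agents.

## VI. Conclusion

For small local weights and data on weight-balanced digraphs, compatibility of DIProx-NA designs is decided by a common consensus gain and the comparison (17) of the greatest lag with the least lead. Only the case of equality is left undecided. Without the size bound, unequal clocks can sustain an oscillation even though every agent is heavily damped and every linear piece is semistable. The optimal size thresholds, the smallest clock ratio that permits such an oscillation, and the stability of the orbit remain open.
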